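# Perturbation resilient facility location: finding the optimum for γ ≥ 5/3 and recognizing it for γ ≥ 1.522

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manthey and Tijink proved that 3-perturbation resilient instances of metric uncapacitated facility location have no non-global local minima. We use their notion of resilience, in which both facility and service costs are perturbed. We show that a local search over fractional solutions solves all 5/3-perturbation resilient instances in polynomial time.

We also determine how much resilience is needed to recognize the optimum. Let $\gamma_0=1.5213\ldots$ be the real root of $\gamma^3=\gamma+2$. For $\gamma\ge\gamma_0$, a polynomial-time local test accepts the optimal solution and no other. For $\gamma<\gamma_0$, the optimum can be neither found nor recognized in polynomial time, unless NP has randomized quasi-polynomial-time algorithms.

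## 1. Introduction

An instance of an optimization problem is perturbation resilient if its optimal solution survives moderate changes of the costs. Manthey and Tijink [20] studied this property for the facility location problem (FLP). They showed that the standard local search heuristic cannot get stuck if the optimum survives changes by a factor of 3, and that it can get stuck for every smaller factor.

Their lower bound concerns one heuristic. We ask how much resilience is needed if other notions of local optimality, or arbitrary efficient algorithms, are allowed.

### 1.1. Facility location problem

An instance consists of nonempty finite sets $F$ of facilities and $D$ of customers, rational facility costs $f_i\ge0$, and rational service costs $c_{ij}\ge0$ with $c_{ij}\le c_{i'j}+c_{i'j'}+c_{ij'}$. A solution $S=(X,\sigma)$ is a set $X\subseteq F$ of open facilities together with an assignment $\sigma:D\to X$.

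We identify $S$ with its set of *elements* $X\cup\{(\sigma(j),j):j\in D\}$. We write $c_e$ for the cost $f_i$ or $c_{ij}$ of an element $e$, and $c(\cdot)$ for the total cost of a set of elements. The goal is to minimize $c(S)$. For facilities $o$ and $k$, let $\delta(o,k)=\min_j(c_{oj}+c_{kj})$. Every customer $j$ then satisfies

$$\delta(o,k)\le c_{oj}+c_{kj}\qquad\text{and}\qquad c_{kj}\le c_{oj}+\delta(o,k).\tag{1}$$

Local search that adds, drops or swaps one facility approximates the FLP within a factor of 3 [3]. Guha and Khuller [15] proved hardness of approximation below $1.463\ldots$, and this factor has recently been attained [17,22].

### 1.2. Perturbation resilience

Perturbation resilience goes back to Bilu and Linial [8] and to Awasthi et al. [4]. For center-based clustering, the factor that suffices for a polynomial-time exact algorithm was lowered from 3 [4] to $1+\sqrt2$ [7] and then to 2 [1]. The last result covers facility location, although in a different model: centers are data points, only distances are perturbed, and only the partition has to persist. We know of no earlier algorithm for the FLP in general metrics that works below 2 in either model.

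For $k$-median, local search succeeds above 3 [13]. Hardness is known for $k$-center below 2 [6] and for Euclidean $k$-means with factors close to 1 [14,23].

We use the definition of [20] throughout.

**Definition 1.** Let $\gamma\ge1$. A *$\gamma$-perturbation* replaces each cost $c_e$ by a value in $[c_e,\gamma c_e]$. The result need not be metric. An instance is *$\gamma$-perturbation resilient* if one solution $S^\star=(X^\star,\sigma^\star)$ is the unique optimum of all its $\gamma$-perturbations.

The following reformulation is standard.

**Lemma 2.** *An instance is $\gamma$-perturbation resilient with optimum $S^\star$ if and only if $c(S\setminus S^\star)>\gamma\,c(S^\star\setminus S)$ for all solutions $S\ne S^\star$.*

**Proof.** Every $\gamma$-perturbation $c'$ satisfies $c'(S)-c'(S^\star)\ge c(S\setminus S^\star)-\gamma c(S^\star\setminus S)$. Equality holds for the perturbation that multiplies exactly the costs in $S^\star$ by $\gamma$. □

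### 1.3. Our contribution

Let $\gamma_0=1.5213\ldots$ be the real root of $\gamma^3=\gamma+2$. We prove three results about $\gamma$-perturbation resilient instances.

- For $\gamma\ge\gamma_0$, the optimum is the only solution that stays locally optimal under perturbation. This property can be tested in polynomial time (Theorem 4).
- For $\gamma\ge5/3$, the optimum is the only local minimum of an explicit concave function on the standard LP polytope. Local search on this function finds it in deterministic polynomial time (Theorem 6).
- For $\gamma<\gamma_0$, no polynomial-time algorithm finds the optimum or decides whether a given solution is optimal, unless $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\operatorname{polylog}n})$ (Theorem 12).

Thus, changing the local search lowers the factor 3 of [20] to $5/3$ and also yields a bound on the running time. Under the stated assumption, $\gamma_0$ is the exact threshold for recognizing the optimum. The threshold for finding it lies in $[\gamma_0,5/3]$, and hence strictly above the approximation threshold $1.463\ldots$. We do not determine where in this interval it lies.

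## 2. Robust local minima are global minima for γ ≥ γ₀

In this section, we characterize the optimum by a local condition. We use the moves of Charikar and Guha [11]. A *move* picks a facility $k$, opens it if necessary, reassigns some customers to $k$, and closes some other facilities that are left without customers.

**Definition 3.** A solution is a *$\gamma$-robust local minimum* if no move makes it cheaper in any $\gamma$-perturbation.

As in Lemma 2, the worst perturbation multiplies the costs of the solution itself by $\gamma$. Once $k$ is fixed, the best move treats the other open facilities separately. Hence $(X,\sigma)$ is a $\gamma$-robust local minimum if and only if, for all $k\in F$,

$$\sum_{o\in X\setminus\{k\}}\max\Big\{\sum_{j\in\sigma^{-1}(o)}(\gamma c_{oj}-c_{kj})^+,\ \ \gamma f_o+\sum_{j\in\sigma^{-1}(o)}(\gamma c_{oj}-c_{kj})\Big\}\le\begin{cases}f_k&\text{if }k\notin X,\\0&\text{if }k\in X.\end{cases}\tag{2}$$

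For $\gamma=\gamma_0$, this can be checked in polynomial time by computing in $\mathbb Q(\gamma_0)$.

**Theorem 4.** *In a $\gamma$-perturbation resilient instance with $\gamma\ge\gamma_0$, the optimal solution is the only $\gamma_0$-robust local minimum.*

**Proof.** We may assume $\gamma=\gamma_0$. The optimum $S^\star$ is clearly a $\gamma$-robust local minimum. Let $S=(X,\sigma)$ be any such minimum. Put $a_j=c_{\sigma^\star(j)j}$, $b_j=c_{\sigma(j)j}$ and $J=\{j:\sigma(j)\ne\sigma^\star(j)\}$.

As in [16], we map each $o\in X\setminus X^\star$ to a facility $\phi(o)\in X^\star$ that minimizes $\delta(o,\cdot)$. By (1), we have $c_{\phi(o)j}\le2b_j+a_j$ whenever $\sigma(j)=o$.

Consider (2) for $k\in X^\star$. If $o\notin X^\star$ and $k=\phi(o)$, we bound the maximum from below by $1-\gamma^{-2}$ times its first argument plus $\gamma^{-2}$ times its second. Otherwise, we bound it by $1-\gamma^{-2}$ times its first argument. In the first argument, we keep only the customers with $\sigma^\star(j)=k$. Summing over $k\in X^\star$ and multiplying by $\gamma$ gives

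$$\gamma\,c(X^\star\setminus X)\ge c(X\setminus X^\star)+\sum_{j\in J}\Big(\gamma-\frac1\gamma\Big)(\gamma b_j-a_j)+\sum_{j:\,\sigma(j)\notin X^\star}\frac{(\gamma-2)b_j-a_j}{\gamma}.$$

A customer with $\sigma(j)\notin X^\star$ occurs in both sums and contributes $(\gamma^2-2/\gamma)b_j-\gamma a_j=b_j-\gamma a_j$. Every other customer of $J$ contributes at least $b_j-\gamma a_j$, because $\gamma^2\ge2$. Thus $c(S\setminus S^\star)\le\gamma c(S^\star\setminus S)$, and Lemma 2 yields $S=S^\star$. □

## 3. Fractional local minima are global minima for γ ≥ 5/3

A move that violates (2) need not lower the actual cost, so Theorem 4 does not say how to reach the optimum. We therefore search the polytope

$$\mathcal P=\Big\{z=(x,y):\ \sum_i x_{ij}=1\text{ for all }j,\quad 0\le x_{ij}\le y_i\le1\text{ for all }i,j\Big\}.$$

Its coordinates are indexed by the elements, and $z^\star$ denotes the incidence vector of $S^\star$. Let $\lambda=0.94$ and $q=e^{-\lambda}$, and define

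$$w_F(t)=\frac{1-q^t}{t}\quad(\text{with }w_F(0)=\lambda),\qquad w_S(t)=0.94-0.11\,t.$$

On $[0,1]$, both functions decrease and take values in $[0.6,0.94]$. Put $w_e=w_F$ if $e$ is a facility and $w_e=w_S$ otherwise. We minimize the concave function

$$\Phi(z)=\sum_e c_e\int_0^{z_e}w_e(t)\,dt.$$

Local search with a modified objective has been used for $k$-median [12], and minimizing a concave function by reweighted linear programs is a familiar heuristic [10].

The next lemma bounds the slope of $\Phi$ by rounding $z$ to a competitor of $S^\star$. The rounding is used only in the analysis and may therefore depend on $S^\star$. Playing a rounding scheme against resilience is an idea of Makarychev et al. [19]. Closing a facility when part of the nearest fractional mass opens is adapted from Byrka et al. [9].

**Lemma 5.** *Let $\alpha=1.665$. For every $z\in\mathcal P$, there is a random solution $S$ with*

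$$\mathbb E\big[c(S\setminus S^\star)-\alpha\,c(S^\star\setminus S)\big]\le\nabla\Phi(z)\cdot(z-z^\star).\tag{3}$$

*Moreover, $\Pr[e\notin S]\ge(1-z_e)/3$ for all $e\in S^\star$, and $\Pr[S\ne S^\star]>0$ if $z\ne z^\star$.*

**Proof.** Let $g(s)=(e^s-1)/s=\int_0^1e^{sr}\,dr$. This function is log-convex, and $g(\lambda)<1.66$. Hence, for $y\in[0,1]$,

$$\frac{g(\lambda y)}{g(\lambda y-\lambda)}\le\frac{g(\lambda)}{g(0)}\le\alpha.\tag{4}$$

**Step 1: the facilities.** Represent each facility $i$ by an interval of length $y_i$. Place points on these intervals by a Poisson process of intensity $\lambda$. A set of length $l$ then receives no point with probability $q^l$.

For $o\in X^\star$, define $m_o\ge0$ by

$$1-q^{m_o}=\lambda(1-y_o)\,g(\lambda y_o)/\alpha.$$

By (4), the right-hand side is at most $1-q^{1-y_o}$. Therefore $m_o\le1-y_o\le\sum_{k\ne o}y_k$. Concatenate the intervals of all $k\ne o$ in order of increasing $\delta(o,k)$, and let $B_o$ be the initial piece of length $m_o$.

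A facility $i\notin X^\star$ is opened if its interval contains a point. This has probability $w_F(y_i)y_i$. A facility $o\in X^\star$ is closed if its interval contains no point and $B_o$ contains one. This has probability

$$q^{y_o}(1-q^{m_o})=w_F(y_o)(1-y_o)/\alpha.\tag{5}$$

Thus each facility contributes the same amount to both sides of (3). Note that every facility with a point is open.

**Step 2: the assignment.** Fix a customer $j$. Write $o=\sigma^\star(j)$, $a=c_{oj}$, $t=x_{oj}$ and $\bar t=1-t$. We have $t\le y_o$ and $m_o\le\bar t$. If $\bar t=0$, then $o$ is never closed, and we leave $j$ at $o$. In this case $j$ contributes zero to both sides of (3).

Now let $\bar t>0$. Choose a piece of length $x_{kj}$ from the interval of each $k\ne o$. The union $N$ of these pieces has length $\bar t$. Put

$$s(t)=(1-q)\bar t+0.573\,t,\qquad u(t)=\frac{q\lambda\,g(\lambda t)}{\alpha},\qquad\omega=\frac{s(t)}{w_F(\bar t)}.$$

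We claim that $q^{y_o}\le q^t\le\omega\le1$. The last inequality follows from $s(t)\le1-q\le w_F(\bar t)$. For the middle one, note that $q^tw_F(\bar t)=q\lambda g(\lambda\bar t)$ is convex in $t$. It equals $1-q$ at $t=0$ and $q\lambda<0.573$ at $t=1$, so it is at most $s(t)$.

Declare $j$ *mobile* whenever $o$ has no point. If $o$ has a point, declare $j$ mobile according to an independent coin, biased so that $j$ is mobile with overall probability $\omega$. Mobility is independent of the points on all other facilities. We assign $j$ as follows.

- (A) If $j$ is mobile and $N$ contains a point, then $j$ goes to its nearest facility with a point in $N$.
- (B) If $N$ contains no point and $o$ is closed, then $j$ goes to the facility $h$ that carries the first point of $B_o$.
- In all other cases, $o$ is open and $j$ stays there.

We have $\Pr[\mathrm A]=s(t)\bar t$. Case (B) requires a point in $B_o\setminus N$. So (5) and the monotonicity of $w_F$ give

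$$\Pr[\mathrm B]\le q^{\bar t+y_o}(1-q^{m_o})\le q^{\bar t}w_F(t)\bar t/\alpha=u(t)\bar t.\tag{6}$$

**Step 3: the service cost.** Let $Z$ be the service cost of $j$ in case (A), let $Z=(\delta(o,h)-a)^+$ in case (B), and let $Z=0$ otherwise. By (1), the service cost in case (B) is at most $2a+Z$. Hence the contribution of $j$ to the left-hand side of (3) is at most

$$\mathbb E[Z]-\big(\alpha s(t)-(2-\alpha)u(t)\big)\bar t\,a.\tag{7}$$

For $r\ge0$, let $v=v(r)$ be the sum of $x_{kj}$ over all $k\ne o$ with $c_{kj}>r$. By (1), the facilities $k\ne o$ with $\delta(o,k)\le a+r$ have total length at least $\bar t-v$. The part of $B_o$ beyond them therefore has length at most $(m_o-\bar t+v)^+\le m_ov/\bar t$. It follows that

$$\Pr[Z>r]\le\omega q^{\bar t}(q^{-v}-1)+q^{\bar t+y_o}\big(1-q^{m_ov/\bar t}\big).$$

The right-hand side is convex in $v\ge0$, because $\omega\ge q^{y_o}$ and $m_o\le\bar t$. It vanishes at $v=0$, and by (6) it is at most $(s(t)+u(t))\bar t$ at $v=\bar t$. So it is at most $(s(t)+u(t))v$. Integrating over $r$ gives

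$$\mathbb E[Z]\le(s(t)+u(t))\sum_{k\ne o}x_{kj}c_{kj}.$$

We now claim that

$$s(t)+u(t)\le w_S(1-t)\qquad\text{and}\qquad\alpha s(t)-(2-\alpha)u(t)\ge w_S(t).$$

Since $u$ is convex and $s$ and $w_S$ are affine, it suffices to check the endpoints. With $q=0.390627\ldots$, the values are as follows.

| $t$ | $s+u$ | $w_S(1-t)$ | $\alpha s-(2-\alpha)u$ | $w_S(t)$ |
|---|---|---|---|---|
| 0 | 0.82990… | 0.83 | 0.94072… | 0.94 |
| 1 | 0.93898… | 0.94 | 0.83143… | 0.83 |

As $x_{kj}\le1-t$ for $k\ne o$, expression (7) is at most $\sum_{k\ne o}w_S(x_{kj})x_{kj}c_{kj}-w_S(t)(1-t)a$. This is the contribution of $j$ to the right-hand side of (3), which proves (3).

The bound on $\Pr[e\notin S]$ follows from (5) and from $\Pr[\mathrm A]\ge0.573\,\bar t$. Finally, if $z\ne z^\star$, then $z_e<1$ for some $e\in S^\star$ or $y_i>0$ for some $i\notin X^\star$. In both cases, $\Pr[S\ne S^\star]>0$. □

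The lemma implies that $\Phi$ decreases along every segment that leads to $z^\star$. This gives our algorithm.

**Theorem 6.** *In a $\gamma$-perturbation resilient instance with $\gamma\ge5/3$, the point $z^\star$ is the only local minimum of $\Phi$ on $\mathcal P$. It can be computed in deterministic polynomial time.*

**Proof.** Let $G(z)=\nabla\Phi(z)\cdot(z-z^\star)$. By Lemmas 2 and 5, we have $G(z)>0$ for all $z\ne z^\star$. Moving from such a point towards $z^\star$ decreases $\Phi$, which proves the first claim.

For the second claim, let $A=\sum_{e\notin S^\star}c_ez_e$, $B=\sum_{e\in S^\star}c_e(1-z_e)$ and $\operatorname{dist}(z)=A+B$. The same two lemmas give

$$G(z)\ge(5/3-\alpha)\,\mathbb E[c(S^\star\setminus S)]\ge B/1800.$$

The range of the weights gives $G(z)\ge0.6A-B$. Together, these yield $G(z)\ge\operatorname{dist}(z)/5000$. Also, $\operatorname{dist}(z)=0$ implies $G(z)=0$ and hence $z=z^\star$.

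To work with rational numbers, replace $w_F$ by its Taylor polynomial of degree 6 at 0. On $[0,1]$, this polynomial is decreasing and differs from $w_F$ by less than $10^{-4}$. The resulting function $\hat\Phi$ is concave and satisfies

$$\nabla\hat\Phi(z)\cdot(z-z^\star)\ge10^{-4}\operatorname{dist}(z).\tag{8}$$

Integrating along the segment from $z^\star$ to $z$, and using that all weights lie in $[0,1]$, we obtain

$$10^{-4}\operatorname{dist}(z)\le\hat\Phi(z)-\hat\Phi(z^\star)\le\operatorname{dist}(z).\tag{9}$$

The algorithm starts at any vertex $z$ of $\mathcal P$. It computes a vertex $z'$ that minimizes $\nabla\hat\Phi(z)\cdot z'$. If $z$ itself attains this minimum, the algorithm stops, and then $z=z^\star$ by (8). Otherwise, it continues from $z'$. By concavity,

$$\hat\Phi(z')\le\hat\Phi(z)+\nabla\hat\Phi(z)\cdot(z^\star-z).$$

By (8) and (9), each step thus multiplies $\hat\Phi(z)-\hat\Phi(z^\star)$ by at most $1-10^{-4}$.

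Vertices of $\mathcal P$ have polynomial encoding length. So each step takes polynomial time, and each vertex $z\ne z^\star$ has $\operatorname{dist}(z)\ge2^{-\mathrm{poly}}$. By (9), the algorithm reaches $z^\star$ after polynomially many steps. It stops there, since $\hat\Phi$ cannot decrease further. □

## 4. Hardness for γ < γ₀

We now show that the constant in Theorem 4 cannot be lowered, even if the local test is replaced by an arbitrary polynomial-time algorithm. Like Guha and Khuller [15], we encode a covering problem in the service costs. Like [6,14], we start from a problem with at most one solution.

Resilience requires a covering problem in which all sets outside one hidden cover are almost useless. We obtain it from the line-point test of Arora and Sudan [2], in the following form.

**Theorem 7** (Harsha et al. [18, Theorem 1.5]). *There is a constant $\tau>0$ with the following property. Let $\mathbb F$ be a finite field, let $f:\mathbb F^M\to\mathbb F$, and let $(d/|\mathbb F|)^\tau<\eta<1$. Assign a univariate polynomial of degree at most $d$ to each line. Suppose that, for a random line and a random point on it, this polynomial agrees with $f$ with probability $\beta>\eta$. Then some polynomial of total degree at most $d$ agrees with $f$ on at least a $\beta-\eta$ fraction of $\mathbb F^M$.*

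The next lemma combines standard tools: arithmetization [5], linearization [24] and surfaces through the query points [21]. We arrange them so that the correct proof is unique. The $o(1)$ terms refer to $n\to\infty$.

**Lemma 8.** *Given a 3-CNF formula with $n$ variables and at most one satisfying assignment, one can compute the following in time $2^{\operatorname{polylog}n}$: finite sets $V$ and $\Omega$, an alphabet $\Sigma$ whose size is a power of 2 and at least $n$, a family $U$ of maps $u:\Omega\to V$, and for each $u$ a set of labels $g:\Omega\to\Sigma$. They have these properties.*

1. *For each $p\in\Omega$ and uniformly random $u\in U$, the point $u(p)$ is uniform in $V$.*
2. *Two different labels of $u$ agree on an $o(1)$ fraction of $\Omega$.*
3. *If the formula is satisfiable, there is a map $P^\star:V\to\Sigma$ such that $P^\star\circ u$ is a label of $u$ for every $u$. We call these labels planted. If the formula is unsatisfiable, no label is planted.*
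4. *Fix constants $\ell$ and $\rho>0$. Let $\Lambda(v)\subseteq\Sigma$, for $v\in V$, be lists of size at most $\ell$, of which a $\mu$ fraction is nonempty. Call $u$ suspicious if it has a non-planted label $g$ with $g(p)\in\Lambda(u(p))$ for at least a $\rho$ fraction of all $p$. Then the fraction of suspicious $u$ is at most $o(1)\cdot\mu$, uniformly in the lists.*

**Proof.** **Step 1: identities.** By adding variables that are forced to be 0, we may index the variables by $\{0,1\}^m$. For each variable, add the clause stating that it equals 0 or 1 or 1. Let $M=3m+3$, $d=2M$, $|\mathbb F|=2^{M^2}$ and $V=\mathbb F^M$.

Write $w\in V$ as $(w^1,w^2,w^3,b_1,b_2,b_3)$ with $w^i\in\mathbb F^m$. A Boolean $w$ encodes the clause "variable $w^i$ equals $b_i$ for some $i$". Let $\chi$ be the multilinear extension of the indicator function of the clauses of the formula. Define $(\mathcal L_iP)(w)=(1-w_i)P(w|_{w_i=0})+w_iP(w|_{w_i=1})$.

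For tuples $P=(A,P_0,\dots,P_M)$ of polynomials on $V$ of degree at most $d$, consider the following identities, where $1\le i\le M$:

$$A(w)=A(w^1,0),\quad A=\mathcal L_iA,\quad P_0(w)=\chi(w)\prod_{k=1}^3\big(A(w^k,0)-b_k\big),\quad P_i=\mathcal L_iP_{i-1},\quad P_M=0.$$

The first two say that $A$ is multilinear and depends only on $w^1$. The next two determine $P_0,\dots,P_M$ from $A$, within the degree bound, and make $P_M$ the multilinear extension of $P_0$ restricted to $\{0,1\}^M$. The last then says that $A$ encodes a satisfying assignment. So there is exactly one solution $P^\star$ if the formula is satisfiable, and none otherwise.

Every other tuple satisfies all identities at only an $O(M/|\mathbb F|)$ fraction of the points $w$, by the Schwartz–Zippel lemma. Checking them at $w$ requires the values of $P$ at $\kappa=2M+4$ query points. These values lie in $\Sigma=\mathbb F^r$, where $r=M+2$.

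**Step 2: surfaces.** Fix distinct $s_1,\dots,s_\kappa\in\mathbb F$, and let $Z(s)=\prod_i(s-s_i)$. Let $C_w$ be the curve of degree less than $\kappa$ that passes through the $i$-th query point of $w$ at $s_i$. For each $(w,v,v')\in V^3$, the family $U$ contains the map

$$u(s,t)=C_w(s)+Z(s)v+tv',\qquad(s,t)\in\Omega=(\mathbb F\setminus\{s_1,\dots,s_\kappa\})\times\mathbb F.$$

A label of $u$ is an $r$-tuple of polynomials, of degree at most $d\kappa$ in $s$ and at most $d$ in $t$, whose values at the points $(s_i,0)$ pass the check at $w$. Everything can be enumerated in time $2^{\operatorname{poly}(M)}$. Properties 1 and 3 are immediate. Two different tuples of these degrees agree on an $O(M^2/|\mathbb F|)$ fraction of $\Omega$, which gives property 2.

**Step 3: property 4.** For fixed $p$, the points $u(p)$ and $u(p')$ are independent for all but a $1/|\mathbb F|$ fraction of the $p'$. So the fraction of $p$ with $\Lambda(u(p))\ne\emptyset$ has mean $\mu$ and variance at most $\mu/|\mathbb F|$. If $\mu<\rho/2$, Chebyshev's inequality bounds the fraction of suspicious $u$ by $4\mu/(\rho^2|\mathbb F|)$. For $\mu\ge\rho/2$, it suffices to prove a bound of $o(1)$.

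Cover the lists by $\ell$ functions $V\to\Sigma$, and let $\eta=M^{-2}$. Let $f$ be one of their $\ell r$ coordinate functions. Initially, all points are unmarked. As long as some polynomial of degree at most $d$ agrees with $f$ on at least $\eta|V|$ unmarked points, record it and mark these points. At most $1/\eta$ polynomials are recorded.

Let $f'(v)=f(v)$ at unmarked points and $f'(v)=v_1^{d+1}$ at marked points. Every polynomial of degree at most $d$ agrees with $f'$ on less than an $\eta+(d+1)/|\mathbb F|\le2\eta$ fraction of $V$. By Theorem 7, the best agreement of $f'$ with such a polynomial on a random line has expectation at most $3\eta$.

For fixed $s$, the map $t\mapsto u(s,t)$ is a random line unless $v'=0$. Let $e_f(u)$ be the largest fraction of $\Omega$ on which $u(p)$ is unmarked and $f(u(p))$ agrees with one polynomial of degree at most $d$ in $t$. It follows that $\mathbb E[e_f(u)]\le4\eta$. Since $r\eta=o(1)$, Markov's inequality gives $\sum_fe_f(u)\le\rho/(2\ell)$ for all but an $o(1)$ fraction of the $u$.

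Suppose that such a $u$ is suspicious because of the label $g$. Then $g$ agrees with one of the $\ell$ functions on at least a $\rho/\ell$ fraction of $\Omega$. At least half of this agreement occurs at points that are marked in all $r$ coordinates. Hence $g$ agrees with $P\circ u$ on at least a $\rho\eta^r/(2\ell)$ fraction of $\Omega$, where $P$ is one of at most $\ell\eta^{-r}$ tuples of recorded polynomials.

As $\eta^{-r}=2^{O(M\log M)}$, this forces $g=P\circ u$. Thus $P$ passes the check at $w$, and $P$ is not a solution of the identities because $g$ is not planted. By the union bound, this happens with probability $\ell\eta^{-r}\cdot O(M/|\mathbb F|)=o(1)$. □

We next describe the covering problem that we need.

**Definition 9.** An *$\varepsilon$-system* consists of a set $D$ partitioned into groups, a family $K$ of subsets of $D$ of a common size $\Delta>0$, and a possibly empty subfamily $K^\star$, such that:

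- (a) The sets of $K^\star$ are disjoint, and their union $D^\star$ is a union of groups.
- (b) Each set of $K\setminus K^\star$ contains at most $\varepsilon\Delta$ members of $D^\star$.
- (c) For each $K'\subseteq K\setminus K^\star$, the groups of which $K'$ covers more than an $\varepsilon$ fraction have total size at most $\varepsilon\Delta|K'|$.

Lemma 8 controls only short lists, whereas (c) concerns subfamilies of every size. We bridge this gap by hashing the alphabet at many different scales. At any one point of $V$, a subfamily can exploit at most one of these scales.

**Lemma 10.** *Fix $\varepsilon\in(0,1)$. From a formula as in Lemma 8, one can compute in time $2^{\operatorname{polylog}n}$ the set $D$, the groups and the family $K$ of an $\varepsilon$-system in which $K^\star\ne\emptyset$ if and only if the formula is satisfiable.*

**Proof.** By padding, we may assume that $n$ is large. Let $\theta\le\varepsilon^3/6$ be a power of $1/2$, let $L=\lceil3/\varepsilon^2\rceil$, and let $n_l=\theta^{-2l}$ for $1\le l\le L$. View $\Sigma$ as a field of characteristic 2. For $h,a\in\Sigma$, let $h_l(a)$ be the first $\log_2n_l$ bits of $ha$. For random $h$, two different values collide with probability $1/n_l$.

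The set $D$ consists of all tuples $(u,p,l,h,\xi)$, where $\xi$ is a string of $\log_2n_l$ bits. Such a tuple belongs to the group $(u(p),l,h,\xi)$. By property 1, each group has size $|U||\Omega|/|V|$. For each $u$ and each label $g$ of $u$, the family $K$ contains the set of all tuples $(u,p,l,h,h_l(g(p)))$. Its size is $\Delta=|\Omega|L|\Sigma|$. The planted labels form $K^\star$.

Property 3 gives (a). Property 2 gives (b), since $o(1)+\theta^2\le\varepsilon$.

For (c), fix $K'$ and let $\bar k=|K'|/|U|$. For $v\in V$, draw $(u,p)$ uniformly subject to $u(p)=v$. Let $k(v)$ be the expected number of labels of $u$ in $K'$, and let $\pi_v(a)$ be the probability that one of them takes the value $a$ at $p$. Then $\sum_a\pi_v(a)\le k(v)$ and $\mathbb E_v[k(v)]=\bar k$.

Define $\Lambda(v)=\{a:\pi_v(a)\ge\theta\}$ if $k(v)\le\theta n_L$, and $\Lambda(v)=\emptyset$ otherwise. These lists have size at most $\ell=n_L$. Apply property 4 with $\rho=\varepsilon\theta/6$. Treating suspicious maps and the other maps separately gives

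$$\theta\,\mathbb E_v|\Lambda(v)|\le\mathbb E_v\sum_{a\in\Lambda(v)}\pi_v(a)\le\rho\bar k+\ell\cdot o(1)\cdot\mathbb E_v|\Lambda(v)|.$$

For large $n$, it follows that $\mathbb E_v|\Lambda(v)|\le\varepsilon\bar k/3$.

The covered fraction of the group $(v,l,h,\xi)$ is at most $\sum_{a:h_l(a)=\xi}\pi_v(a)$. Let $N_l(v)$ be the number of $\xi$ for which this sum exceeds $\varepsilon$, averaged over $h$. There are three cases.

- If $n_l\le\theta k(v)$, then $N_l(v)\le n_l\le\varepsilon k(v)/3$.
- If $n_l\ge k(v)/\theta$, then all values outside $\Lambda(v)$ have $\pi_v(a)<\theta$. We count the hash values of $\Lambda(v)$ separately and add up the squares of the remaining sums. This gives
$$N_l(v)\le|\Lambda(v)|+\frac{\theta k(v)+k(v)^2/n_l}{\varepsilon^2}\le|\Lambda(v)|+\frac{\varepsilon k(v)}3.$$
- At most one $l$ satisfies $\theta k(v)<n_l<k(v)/\theta$. For this $l$, we have $N_l(v)\le k(v)/\varepsilon\le L\varepsilon k(v)/3$.

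Hence the average of $N_l(v)$ over $l$ and $v$ is at most $\varepsilon\bar k$. The groups in (c) therefore have total size at most $|U|\Delta\cdot\varepsilon\bar k=\varepsilon\Delta|K'|$. □

It remains to choose the costs. A customer will pay roughly $b$ if it is served by the hidden cover, $b^2$ if it is served by its own group, and $b+2$ otherwise. Consecutive prices differ by a factor of at least $b$ as long as $b^3\le b+2$. This is the origin of $\gamma_0$.

**Lemma 11.** *Let $1\le\gamma<b<\gamma_0$ with $\gamma$ and $b$ rational, and let $\varepsilon=(b-\gamma)/6$. Given an $\varepsilon$-system, form an instance with customers $D$ as follows.*

- *Each group $\Gamma$ is a facility of cost $(b^2-1)|\Gamma|$ that serves its members at cost 1.*
- *Each set in $K$ is a facility of cost $5\varepsilon\Delta$ that serves its members at cost $b$.*
- *All other service costs are $b+2$.*

*This instance is metric and $\gamma$-perturbation resilient. Its optimum $S^\star$ opens $K^\star$ and the groups outside $D^\star$, and assigns each customer to the open facility that contains it.*

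**Proof.** A sum $c_{i'j}+c_{i'j'}+c_{ij'}$ is at least $b+2$ unless all three terms equal 1. In that case $i=i'$ and $c_{ij}=1$. So the instance is metric.

Let $c'$ arise by multiplying the costs in $S^\star$ by $\gamma$, and let $S=(X,\sigma)\ne S^\star$. By Lemma 2, we have to show $c'(S)>c'(S^\star)$. Put $K'=X\cap(K\setminus K^\star)$ and $R=K^\star\setminus X$. We share the cost of each open group equally among its members.

First consider a group outside $D^\star$. In $S^\star$, its members pay $\gamma b^2$ each. If the group is open in $S$, they pay at least as much, and reassigned members pay more because $b>\gamma$. If it is closed and $K'$ covers at most an $\varepsilon$ fraction of it, they pay on average at least $b+2-2\varepsilon\ge b^3-2\varepsilon>\gamma b^2$. In the remaining case, each member pays at least $b>\gamma b^2-2$. By (c), the total saving is at most $2\varepsilon\Delta|K'|$.

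Next consider a customer in $D^\star$, who pays $\gamma b$ in $S^\star$. This payment changes only if the customer is reassigned or its group is opened. It then becomes at least $b^2$, except that a customer covered by $K'$ may pay as little as $b>b^2-2$. All $\Delta|R|$ members of the sets in $R$ are reassigned. By (b), the payments in $D^\star$ thus grow by at least $b(b-\gamma)\Delta|R|-2\varepsilon\Delta|K'|$.

Adding the facility costs of the sets gives

$$c'(S)-c'(S^\star)\ge\varepsilon\Delta|K'|+\big(b(b-\gamma)-5\gamma\varepsilon\big)\Delta|R|.$$

This is positive unless $K'=R=\emptyset$. In that case, there are no savings. Since $S\ne S^\star$, some group is opened or closed or some customer is reassigned, and each of these changes strictly increases the cost. □

**Theorem 12.** *Let $1\le\gamma<\gamma_0$. Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\operatorname{polylog}n})$, no polynomial-time algorithm decides whether a given solution of a $\gamma$-perturbation resilient instance is optimal. In particular, no polynomial-time algorithm finds the optimum of all such instances.*

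**Proof.** By increasing $\gamma$ slightly, we may assume that it is rational. Lemmas 10 and 11 turn a 3-CNF formula with at most one satisfying assignment into a $\gamma$-perturbation resilient instance in time $2^{\operatorname{polylog}n}$. Consider the solution that opens exactly the groups and assigns every customer to its own group. It is optimal if and only if $K^\star=\emptyset$, that is, if and only if the formula is unsatisfiable.

An algorithm as in the theorem would thus decide the satisfiability of such formulas in quasi-polynomial time. Valiant and Vazirani [25] give a randomized polynomial-time reduction that keeps unsatisfiable formulas unsatisfiable and makes satisfiable formulas uniquely satisfiable with inverse polynomial probability. Its output can be converted to 3-CNF without changing the number of solutions. Repeating this reduction, and running the algorithm with a time limit, places SAT in $\mathrm{RTIME}(2^{\operatorname{polylog}n})$. □
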